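# Nearly Tight Approximation Bounds for the Partition Multicut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `Partition Multicut` problem we are given a graph with edge costs, groups $P_1,\ldots,P_r$ of vertex pairs, and a quota $k_i$ for each group. We seek a cheapest edge set whose removal separates at least $k_i$ pairs of every group $P_i$. On stars this contains the `Partition Vertex Cover` problem, and on trees its approximability is known to be $\Theta(\log r)$. We show that almost a full second logarithm is needed at treewidth two. Unless NP has quasi-polynomial time algorithms, there is no $O(\log^{2-\varepsilon} r)$-approximation for any $\varepsilon>0$, even on series-parallel graphs with unit costs and unit quotas. The same holds with the input length in place of $r$. The exponent 2 is best possible. We give a randomized quasi-polynomial time $O(\log^2 r)$-approximation on graphs of any fixed treewidth, and a polynomial time $O(\log n\log r)$-approximation on all $n$-vertex graphs.

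## 1 Introduction

An instance of the `Multicut` problem has a connected undirected graph $G=(V,E)$, costs $c:E\to\mathbb Z^+$, and a list $P$ of *demands*, each a pair of distinct vertices. An edge set $F$ *separates* a demand if its ends lie in different components of $G-F$. All demands must be separated at minimum cost. In the partial version, `k-Multicut`, separating any $k$ of them is enough.

We study the version in which the list is partitioned into groups $P_1,\ldots,P_r$, and at least $k_i$ demands of $P_i$ must be separated, where $1\le k_i\le |P_i|$. We call it the `Partition-MC` problem. A pair may occur in the list more than once. Throughout, $n=|V|$, $L$ is the length of the input, and $r\ge2$.

When $G$ is a star and the demands join leaves, this is exactly the `Partition-VC` problem of Bera, Gupta, Kumar and Roy [2]. They proved that its approximability is $\Theta(\log r)$. They also proposed extending their method to the partition versions of other partial covering problems, and `k-Multicut` is among the problems they list.

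For set cover and facility location the extension succeeds: the quotas add only $O(\log r)$ to the LP rounding factor of the full problem, up to constants [4, 18]. The same behaviour for multicut would give ratio $O(\log r)$ on series-parallel graphs (graphs of treewidth at most two) and $O(\log L)$ on all graphs. We show that multicut behaves differently, and we determine the correct exponent of the logarithm.

- **Hardness (Theorem 1).** Consider series-parallel graphs with unit costs and unit quotas. No quasi-polynomial time algorithm has ratio $O(\log^{2-\varepsilon}L)$, unless NP has quasi-polynomial time algorithms. Under the Exponential Time Hypothesis (ETH), no polynomial time algorithm has ratio $o(\log^2L/(\log\log L)^3)$. Achieving ratio $O(\log L)$ is NP-hard.
- **Bounded treewidth (Theorem 3).** For every fixed treewidth there is a randomized $O(\log^2 r)$-approximation running in time $L^{O(\log L)}$. The ratio does not depend on the size of the graph, the groups or the quotas.
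- **General graphs (Theorem 4).** There is a polynomial time $O(\log n\log r)$-approximation. This part follows readily from Räcke's reduction to trees [25]. Our lower bound shows that no method can avoid most of the logarithmic loss of that reduction.

**Our Techniques:** The hard graph is a recursively defined series-parallel graph with $H$ levels. A minimum cut between its terminals separates vertex pairs at all $H$ levels at once, at the price of a single level. We place groups at every level. For a satisfiable formula, one such cut serves all of them. For an unsatisfiable formula, we decompose an arbitrary edge set into minimum cuts of subgraphs. The number of demands that one such cut contributes to a random group evolves from level to level like a critical branching process. So the cut is useful for only $O(\log H)$ levels in expectation. This gives a gap of $\Omega(H/\log H)$, which we then multiply by the gap of `Set Cover`.

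For the algorithm, we reduce the problem to $O(\log r)$ phases of a budgeted problem, using residual quotas and the ellipsoid method in the spirit of [2]. We solve the budgeted problem by an LP over recursive separator decompositions. Rounding such an LP normally loses a factor equal to its depth, which grows with $n$. We arrange that after $O(\log r)$ levels every subproblem has at most a $1/r$ fraction of the budget. A basic solution argument then handles all the remaining levels with constant loss.

**Related Work:** `Multicut` has LP-based approximation ratios of $O(\log n)$ in general [9], 2 on trees [10], and a constant for fixed treewidth [7]. `k-Multicut` has a constant ratio on trees [11], and hence $O(\log n)$ in general through [25]. On trees, `Partition-MC` is a partition set cover problem, so [4, 10, 18] give ratio $O(\log r)$. A vertex-deletion variant with unit quotas and small groups is studied in parameterized complexity as `Disjunctive Multicut` [24].

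If all quotas are 1 and each group consists of all pairs within some vertex set, we get `Steiner Multicut` [19]. This problem and its extension `Requirement Cut` have $O(\log n\log r)$-approximations [13, 23]; see [22] for recent work on series-parallel graphs. Our groups do not have this form, so our lower bound does not apply to those two problems. For `Partition-MC`, the best published lower bound that we know is the logarithmic one inherited from `Set Cover`.

Our hardness proof owes most to the $\log^{2-\varepsilon}$ hardness of `Group Steiner Tree` by Halperin and Krauthgamer [17] and the integrality gap behind it [16]. Recursive composition of `Label Cover` and the extinction of a critical branching process come from those papers. There, connectivity forces a solution to pay for all levels. A cut has no such obligation, and the new step is to make the levels share one cut. Our basic set system is in the style of Lund and Yannakakis [21]. Recursive series-parallel graphs were used for embedding lower bounds in [14], and a similar recursion was used for hardness of `Sparsest Cut` in [15].

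Our algorithm uses LPs over unfolded dynamic programs [3, 15], balanced splitting of the unknown optimum [12], and the second moment calculation from group and covering Steiner trees [8, 20].

Section 2 proves the lower bounds. Section 3 gives the algorithms, and Section 4 lists the remaining questions.

## 2 Hardness of the `Partition-MC` problem

**Theorem 1.** *The following hold for `Partition-MC` on series-parallel graphs with all costs and quotas equal to 1.*

*(a) Unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm has ratio $O(\log^{2-\varepsilon}L)$, for any fixed $0<\varepsilon<1$.*

*(b) Under ETH, no polynomial time algorithm has ratio $o(\log^2L/(\log\log L)^3)$.*

*(c) Unless P=NP, no polynomial time algorithm has ratio $O(\log L)$.*

Since $n,r\le L$, part (a) also excludes the ratios $O(\log^{2-\varepsilon}r)$ and $O(\log^{1-\varepsilon}n\log r)$. The reduction is deterministic. The same bounds hold for randomized algorithms under the randomized forms of the hypotheses.

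We use two known results. A `Label Cover` instance has a bipartite graph with sides $A,A'$, label sets $\Sigma,\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labelling of $A$ by $\Sigma$ and of $A'$ by $\Gamma$ *satisfies* $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

**Fact A** ([1, 26]). *Given a 3CNF formula of length $N$ and $0<\delta\le1/2$, one can construct a biregular `Label Cover` instance in time $N^{O(\log(1/\delta))}$ with the following property. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a $\delta$ fraction of them.*

**Fact B** ([6, 27]). *There are a constant $c_0>0$ and a polynomial time algorithm that maps a 3CNF formula of length $M$ to a `Set Cover` instance and an integer $\tau\ge1$ with the following property. If the formula is satisfiable, there is a cover with at most $\tau$ sets. Otherwise every cover has at least $c_0\tau\log M$ sets.*

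Fact B is the usual logarithmic gap, stated in terms of $M$. The universe in these reductions has size $M^{\Theta(1)}$.

Fix a formula $\varphi$ of length $N$ and an integer $H\ge2$. Finite sets carry the uniform distribution.

**The Set System**

**Lemma 1.** *In time $N^{O(\log H)}$ one can construct finite sets $U,\Sigma,\Omega$ and subsets $C(u,a)\subseteq\Omega$ for $u\in U$ and $a\in\Sigma$, each of probability $1/D$, where $D=|U|$. For $\sigma:U\to\Sigma$ and $\omega\in\Omega$, let*

$$n_\sigma(\omega)=|\{u\in U:\omega\in C(u,\sigma(u))\}|.$$

*The following hold.*

*(i) Every $n_\sigma$ takes values in $\{0,1,2\}$ and has mean 1.*

*(ii) If $\varphi$ is satisfiable, some $n_\sigma$ is identically 1.*

*(iii) If $\varphi$ is unsatisfiable, then $\mathrm{Var}(n_{\sigma_1}+\cdots+n_{\sigma_z})\ge z/4$ for all $z\le H$ and all $\sigma_1,\ldots,\sigma_z$, not necessarily distinct.*

*Proof.* Apply Fact A with $\delta=1/(2H)$. Identify $\Gamma$ with a subset of a vector space over $\mathbb F_2$ of size less than $2|\Gamma|$. Let $\mathcal H$ consist of the functions $h(\gamma)=(-1)^{f(\gamma)}$, one for each affine function $f$ from this space to $\mathbb F_2$. Then $|\mathcal H|\le4|\Gamma|$, and for random $h\in\mathcal H$ the signs $h(\gamma)$ are uniform and pairwise independent.

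Let $U=A\times\{+,-\}$. Let $\Omega$ be the set of triples $(e,e',h)$, where $h\in\mathcal H$ and $e,e'$ are edges, possibly equal, with the same end in $A'$. For $u\in A$, put

$$C((u,+),a)=\{(e,e',h): u\in e,\ h(\pi_e(a))=+1\},$$
$$C((u,-),a)=\{(e,e',h): u\in e',\ h(\pi_{e'}(a))=-1\}.$$

By biregularity, each of these sets has probability $1/(2|A|)=1/D$.

For $e=(u,v)$ and $e'=(u',v)$, write $\gamma_\sigma=\pi_e(\sigma(u,+))$ and $\gamma'_\sigma=\pi_{e'}(\sigma(u',-))$. Then

$$n_\sigma(e,e',h)=1+\tfrac12\big(h(\gamma_\sigma)-h(\gamma'_\sigma)\big).$$

This proves (i). Using a satisfying labelling on both copies of $A$ makes $\gamma_\sigma=\gamma'_\sigma$, which proves (ii).

For (iii), we first claim that $\Pr[\gamma_\sigma=\gamma'_{\sigma'}]\le\delta$ for any $\sigma,\sigma'$. Label each $u\in A$ by $\sigma(u,+)$. Label each $v\in A'$ by $\pi_{e'}(\sigma'(u',-))$, for a random edge $e'=(u',v)$ at $v$. The expected fraction of satisfied edges equals the probability in question, so the claim follows from Fact A.

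Given $(e,e')$, let $m_\gamma$ and $m'_\gamma$ count the indices $l$ with $\gamma_{\sigma_l}=\gamma$ and with $\gamma'_{\sigma_l}=\gamma$, respectively. Then

$$\sum_l n_{\sigma_l}-z=\tfrac12\sum_\gamma(m_\gamma-m'_\gamma)h(\gamma).$$

Both $\sum_\gamma m_\gamma^2$ and $\sum_\gamma (m'_\gamma)^2$ are at least $z$, and the claim gives $E[\sum_\gamma m_\gamma m'_\gamma]\le z^2\delta$. By pairwise independence, the variance is

$$\tfrac14E\Big[\sum_\gamma(m_\gamma-m'_\gamma)^2\Big]\ge\tfrac14(2z-2z^2\delta)\ge z/4.\qquad\square$$

The variance bound will be used through the next lemma. Put $\Lambda=16\ln(2H)+2$.

**Lemma 2.** *Let $Z_0=1,Z_1,\ldots,Z_{H'}$, with $H'\le H$, be a martingale with nonnegative integer values and $Z_{t+1}\le2Z_t$. Suppose that whenever $Z_t\le H$, the variance of $Z_{t+1}$ given the past is at least $Z_t/4$. Then the expected number of indices $t$ with $Z_t>0$ is at most $\Lambda$.*

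*Proof.* Let $\psi(y)=y\ln y$, with $\psi(0)=0$. Since $\psi''(y)=1/y$, for $z\ge1$ and $0\le y\le2z$ we have

$$\psi(y)\ge\psi(z)+\psi'(z)(y-z)+\frac{(y-z)^2}{4z}.$$

Hence, whenever $1\le Z_t\le H$, the next step increases $\psi(Z_t)$ by at least $1/16$ in conditional expectation.

Let $T$ be the first $t$ such that $Z_t=0$, or $Z_t>H$, or $t=H'$. Then $E[Z_T]=1$ and $Z_T\le2H$. Summing the increases before time $T$ gives

$$E[T]/16\le E[\psi(Z_T)]\le E[Z_T]\ln(2H)=\ln(2H).$$

The process stays at zero once it gets there. So the number of indices with $Z_t>0$ is at most $T+1+H\cdot\mathbf 1[Z_T>H]$. By Markov's inequality, the last term has expectation at most 1. $\square$

**The Core Instance**

A *word* of length $j$ is a sequence $w=(u_1,a_1)\cdots(u_j,a_j)$ of elements of $U\times\Sigma$. For each word of length at most $H$, we define a graph $G_w$ with terminals $s_w,t_w$.

- If $w$ has length $H$, then $G_w$ is a single edge $s_wt_w$ of cost 1.
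- Otherwise, for each $u\in U$, join the graphs $G_{w(u,a)}$, $a\in\Sigma$, in series to form a *chain*. Then $G_w$ is the parallel composition of these $D$ chains, each running from $s_w$ to $t_w$.

The core graph is $G_\emptyset$, for the empty word $\emptyset$. It is series-parallel, and its edges correspond to the words of length $H$.

A word $w$ of length $j$ *matches* a sequence $\omega=(\omega_1,\omega_2,\ldots)$ over $\Omega$ if $\omega_i\in C(u_i,a_i)$ for all $i\le j$. For each $1\le j\le H$ and each $\omega\in\Omega^j$, create the group

$$P_\omega=\{(s_w,t_w): w\text{ has length }j\text{ and matches }\omega\}$$

with quota 1. An edge set *serves* a group if it separates one of its demands. Let $\mathrm{sat}(F)$ be the probability that $F$ serves $P_\omega$, when $j$ is uniform in $\{1,\ldots,H\}$ and $\omega$ is uniform in $\Omega^j$.

**Lemma 3.** *If $\varphi$ is satisfiable, some set of $D^H$ edges serves all groups. If $\varphi$ is unsatisfiable, every edge set $F$ satisfies*

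$$\mathrm{sat}(F)\le\frac{\Lambda}{H}\cdot\frac{|F|}{D^H}.$$

*Proof.* Given $F$, call a word $w$ *broken* if $s_w$ and $t_w$ are disconnected in $G_w-F$. A word of length $H$ is broken exactly when its edge is in $F$. A shorter word $w$ is broken exactly when, for every $u$, some word $w(u,a)$ is broken.

Suppose $\varphi$ is satisfiable, and take $\sigma$ from Lemma 1(ii). Call a word *honest* if $a_i=\sigma(u_i)$ for all $i$. Let $F$ consist of the $D^H$ edges given by honest words. By induction from length $H$ down to length 0, every honest word is broken. In particular, $F$ separates $s_\emptyset$ from $t_\emptyset$.

Let $w=w'(u,\sigma(u))$ be honest. The other members of its chain contain no edge of $F$. So after deleting $F$, the vertex $s_w$ remains connected to $s_{w'}$, and $t_w$ to $t_{w'}$. By induction, $s_w$ remains connected to $s_\emptyset$ and $t_w$ to $t_\emptyset$. Thus $F$ separates $(s_w,t_w)$ in the whole graph. The sets $C(u,\sigma(u))$ cover $\Omega$, so every $\omega\in\Omega^j$ is matched by an honest word of length $j$. Hence all groups are served.

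Now suppose $\varphi$ is unsatisfiable, and let $F$ be arbitrary. For each broken word $w$ of length less than $H$ and each $u\in U$, choose $\sigma_w(u)$ so that $w(u,\sigma_w(u))$ is broken. Declare these $D$ words to be the children of $w$. This partitions the broken words into rooted trees. A tree whose root has length $i$ has $D^{H-i}$ leaves, and the leaves of all the trees are exactly the edges of $F$. Writing $|w|$ for the length of $w$, we get

$$\sum_{\text{roots }w}D^{-|w|}=\frac{|F|}{D^H}.\tag{1}$$

Pick $\omega\in\Omega^H$ at random, and fix a tree whose root has length $i$. The root matches $\omega$ with probability $D^{-i}$. If it does not match, no word of the tree does.

Condition on the root matching, an event that depends only on $\omega_1,\ldots,\omega_i$. Let $Z_t$ be the number of matching words of length $i+t$ in the tree. Then $Z_0=1$ and

$$Z_{t+1}=\sum_w n_{\sigma_w}(\omega_{i+t+1}),$$

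where $w$ ranges over the $Z_t$ matching words of length $i+t$ in the tree. The coordinate $\omega_{i+t+1}$ is independent of the earlier ones. So parts (i) and (iii) of Lemma 1 give the hypotheses of Lemma 2. Removing the conditioning, the expected number of lengths at which this tree has a matching word is at most $\Lambda D^{-i}$.

If $F$ serves $P_{(\omega_1,\ldots,\omega_j)}$, then some matching word of length $j$ is broken, and this word lies in one of the trees. Therefore

$$H\cdot\mathrm{sat}(F)\le\Lambda\sum_{\text{roots }w}D^{-|w|}.$$

The lemma follows from (1). $\square$

**Multiplying by the Set Cover Gap**

*Proof of Theorem 1.* Let $M=N^{H\lceil\log H\rceil}$. The core instance has $(D|\Sigma|)^H$ edges and at most $H|\Omega|^H$ groups, so it can be built in time $M^{O(1)}$. Pad $\varphi$ to length $M$ and apply Fact B. This gives sets $S_1,\ldots,S_m$ over a universe $X$, and an integer $\tau$.

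Join $m$ copies of the core graph in series. The copies meet only in cut vertices, so whether a demand within a copy is separated depends only on the edges deleted from that copy. For each $x\in X$ and each core group $P_\omega$, create a group $P_{x,\omega}$ with quota 1. It consists of the demands of $P_\omega$ in all copies $j$ with $x\in S_j$. The construction takes time $M^{O(1)}$, so $\log L=O(\log M)$.

If $\varphi$ is satisfiable, take a cover with at most $\tau$ sets, and use the solution of Lemma 3 in the corresponding copies. This is feasible and costs at most $\tau D^H$. In particular, if some group is empty, we may reject $\varphi$ at once.

If $\varphi$ is unsatisfiable, let $F$ be feasible, and let $F_j$ be its part in copy $j$. For every $\omega$, the sets $S_j$ for which $F_j$ serves $P_\omega$ cover $X$. So there are at least $c_0\tau\log M$ of them. Averaging over $\omega$ and applying Lemma 3 gives

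$$c_0\tau\log M\le\sum_j\mathrm{sat}(F_j)\le\frac\Lambda H\cdot\frac{|F|}{D^H}.$$

Consequently, any algorithm with ratio less than

$$c_0\,\frac H\Lambda\,\log M=\Theta\Big(\frac{H}{\log H}\log M\Big)\tag{2}$$

decides whether $\varphi$ is satisfiable. It remains to choose $H$.

(a) Take $H=\lceil(\log N)^{2/\varepsilon}\rceil$. Then $M$ is quasi-polynomial in $N$, and $\log M=O(H^{1+\varepsilon/2}\log H)$. Hence $\log^{1-\varepsilon}M=o(H/\log H)$. For large $N$, the gap (2) exceeds any ratio $O(\log^{2-\varepsilon}L)$.

(b) Take $H=\lceil N^{1/4}\rceil$. Then $\log M=\Theta(H\log^2H)$, so the gap is $\Theta(\log^2M/(\log\log M)^3)$. A formula with $v$ variables and no repeated clause has $N=O(v^3\log v)$. The total running time would be $M^{O(1)}=2^{o(v)}$, contradicting ETH.

(c) Take $H$ to be a sufficiently large constant. Then $M$ is polynomial in $N$. The constant in $\log L=O(\log M)$ does not depend on $H$, so the gap exceeds any prescribed multiple of $\log L$. $\square$

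## 3 Approximation Algorithm for the `Partition-MC` problem

Let $G$ have treewidth at most $\kappa$, a constant. We first solve a budgeted problem, and then use it to meet the quotas exactly.

In the *budgeted problem* we are given a budget $B$, at most $r$ disjoint sets $Q_i\subseteq P$, and integers $1\le q_i\le|P|$. Let $\mathrm{sep}_i(F)$ be the number of demands of $Q_i$ separated by $F$, and put

$$\mathrm{val}(F)=\sum_i\min\big(1,\mathrm{sep}_i(F)/q_i\big),\qquad V^\star=\max_{c(F)\le B}\mathrm{val}(F).$$

An *$(\alpha,\gamma)$-oracle* returns a set $F$ with $\mathrm{val}(F)\ge V^\star/\alpha$ and $c(F)\le\gamma B$.

To construct an oracle, we first replace each cost by $\lceil|E|\,c(e)/B\rceil$ and the budget by $2|E|$. Sets within the old budget are within the new one. A set within three times the new budget is within six times the old one. So, until the end of the proof of Theorem 2, we assume $B=2|E|$ and aim for cost $3B$.

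For a colouring $\chi:V\to\{0,1\}$, let $\delta(\chi)$ be the set of bichromatic edges. We say that $\chi$ *splits* a demand if its ends get different colours. The set $\delta(\chi)$ separates every such demand. Let $\mathrm{split}_i(\chi)$ count the split demands of $Q_i$.

**The Tree of Plans**

Put $d_1=\lceil\log_{4/3}(2r)\rceil$ and $d=d_1+\lfloor\log_{4/3}n\rfloor+1$. We build a rooted tree $\mathcal T$ whose nodes alternate between *tasks* and *moves*.

A task carries a vertex set $U$ and a budget $b$. Its *depth* is the number of moves above it. The root is the task $(V,B)$. Tasks of depth $d$ are leaves. Any other task $(U,b)$ has one child move for each choice of the following data:

- a set $X\subseteq U$ with $|X|\le\kappa+1$, and a colouring of $X$;
- a division of the components of $G[U\setminus X]$, listed in a fixed order, into a prefix and a suffix, with vertex sets $U_0$ and $U_1$ (possibly empty);
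- integers $b_0,b_1\in\{0,\ldots,b\}$.

The children of the move are the tasks $(U_0,b_0)$ and $(U_1,b_1)$. By induction, every neighbour of $U$ outside $U$ is coloured by a move above the task. The *price* of the move is the cost of the bichromatic edges with one end in $X$ and the other end in $X$ or outside $U$. We keep a move only if all of the following hold:

1. its price plus $b_0+b_1$ is at most $b$;
2. if its children have depth $d_1$, then $b_0,b_1\le B/r$;
3. if its children have depth $d$, then $U_0=U_1=\emptyset$.

Each task has polynomially many moves, so $\mathcal T$ has size $L^{O(\log L)}$.

A *plan* is a subtree that contains the root, exactly one child of each of its tasks of depth less than $d$, and both children of each of its moves. A plan colours every vertex exactly once. Condition 1 and induction give two properties.

- **(P1)** For each task $(U,b)$ of a plan, the bichromatic edges with an end in $U$ cost at most $b$.
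- **(P2)** The budgets of the plan's tasks at any one depth sum to at most $B$.

**Lemma 4.** *Every colouring $\chi$ with $c(\delta(\chi))\le B$ arises from a plan.*

*Proof.* Give the vertices of $U$ nonnegative weights of total $W$. Since $G[U]$ has treewidth at most $\kappa$, there is a set $X\subseteq U$ of at most $\kappa+1$ vertices whose removal leaves components of weight at most $W/2$ each [5, Lemma 7.19]. Take the shortest prefix of components of weight at least $W/4$, or all components if there is no such prefix. Then $U_0$ and $U_1$ each have weight at most $3W/4$.

Use such a move at every task, colouring $X$ according to $\chi$. Let $b_j$ be the cost of the edges of $\delta(\chi)$ with an end in $U_j$. No edge joins $U_0$ to $U_1$, so condition 1 holds.

For the first $d_1$ moves on each branch, let the weight of a vertex be the cost of its incident edges in $\delta(\chi)$. The total weight is at most $2B$. So each budget at depth $d_1$ is at most $2B(3/4)^{d_1}\le B/r$. For the later moves use unit weights. Each vertex set at depth $d$ then has size at most $n(3/4)^{d-d_1}<1$. $\square$

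**The LP Relaxation**

A *witness* for a demand $p=(s,t)$ is a triple $g=(p,\nu,\nu')$, where $\nu$ is a move that colours $s$, $\nu'$ is a move that gives $t$ the opposite colour, and the lowest common ancestor of $\nu$ and $\nu'$ is a move. Nodes count as their own ancestors.

Let $\mathcal W_i$ be the set of witnesses for demands in $Q_i$. Let $\mathcal W_i(\mu)$ consist of those for which $\nu$ or $\nu'$ lies in the subtree of the node $\mu$. The LP has a variable $x_\mu\ge0$ for each node and a variable $y_g\ge0$ for each witness.

$$\max\ \sum_iY_i,\qquad\text{where } Y_i=\frac1{q_i}\sum_{g\in\mathcal W_i}y_g\qquad\qquad\text{(Plan-LP)}$$

$$x_{\text{root}}=1,\qquad x_\mu=x_{\text{parent}(\mu)}\quad\text{for every other task }\mu$$

$$\sum_{\nu\text{ child of }\mu}x_\nu=x_\mu\quad\text{for every task }\mu\text{ of depth less than }d$$

$$\sum_{g\text{ witness for }p\text{ containing }\nu}y_g\le x_\nu\quad\text{for every demand }p\text{ and move }\nu\tag{3}$$

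$$\sum_{g\in\mathcal W_i(\mu)}y_g\le q_i\,x_\mu\quad\text{for every }i\text{ and node }\mu\tag{4}$$

**Lemma 5.** *The optimum of the Plan-LP is at least $V^\star/2$.*

*Proof.* Let $F$ attain $V^\star$. For each $i$, mark $\min(q_i,\mathrm{sep}_i(F))$ separated demands of $Q_i$, and give each of them weight $1/q_i$. Colour the components of $G-F$ independently and uniformly. Each marked demand is split with probability $1/2$. So some colouring $\chi$ with $\delta(\chi)\subseteq F$ splits marked demands of total weight at least $V^\star/2$.

Let $x$ be the indicator vector of a plan for $\chi$. Set $y_g=1$ for the witness in this plan of each split marked demand, and $y_g=0$ otherwise. This solution is feasible and has the required value. $\square$

Fix an optimal solution $(x,y)$. Discard nodes with $x_\mu=0$ and witnesses with $y_g=0$. By (3), the remaining witnesses use only remaining nodes.

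We sample a plan from the root downwards. Each reached task $\mu$ independently picks its child $\nu$ with probability $x_\nu/x_\mu$. Every node $\mu$ is then reached with probability $x_\mu$. The *top part* of the tree, or of a plan, consists of its nodes down to and including the tasks of depth $d_1$.

---

**Algorithm 1:** Rounding a solution to the Plan-LP

1. Sample the top part $\Pi$ of a plan. Let $(U_1,b_1),\ldots,(U_f,b_f)$ be its tasks of depth $d_1$.
2. Complete $\Pi$ independently $\ell=|P|$ times, obtaining colourings $\chi^1,\ldots,\chi^\ell$.
3. Let $\chi^{j,l}$ agree with $\chi^l$ on $U_j$ and with $\chi^1$ elsewhere. Let $a_i(j,l)$ count the demands of $Q_i$ that are split by $\chi^{j,l}$ but not by $\chi^1$.
4. Find a basic feasible solution $\rho\ge0$ of the system
$$\sum_l\rho_{j,l}=1\ \text{ for all }j,\qquad\sum_{j,l}\rho_{j,l}\,a_i(j,l)=\frac1\ell\sum_{j,l}a_i(j,l)\ \text{ for all }i.$$
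5. Output $F=\delta(\chi^1)\cup\bigcup_{\rho_{j,l}>0}\delta(\chi^{j,l})$.

---

The system in step 4 is feasible, since $\rho_{j,l}=1/\ell$ solves it.

**Analysis of the Rounding Algorithm**

Let $\chi$ be the colouring of a sampled plan with top part $\Pi$. Put

$$M_i=E[\mathrm{split}_i(\chi)/q_i\mid\Pi],\qquad K=2d_1+1=O(\log r).$$

We show that sampling the top part loses a factor $O(K)$, and that the other steps lose a constant.

**Lemma 6.** *For every $i$, $E[\min(1,M_i)]\ge Y_i/(16K)$.*

*Proof.* We first assign to each witness $g=(p,\nu,\nu')$, with $p=(s,t)$, a move $A(g)$ called its *anchor*, such that

$$\Pr[\chi\text{ splits }p\mid A(g)\text{ is reached}]\ge1/4.\tag{5}$$

If one of $\nu,\nu'$ is an ancestor of the other, take the lower one. The probability is then 1.

Otherwise, their lowest common ancestor $\lambda$ sends $s$ and $t$ to different tasks. Given that $\lambda$ is reached, the choices below these two tasks are independent. Say that $\nu$ gives $s$ colour 0 and $\nu'$ gives $t$ colour 1.

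- If $\Pr[\chi(t)=1\mid\lambda\text{ reached}]\ge1/2$, take $\nu$.
- Failing that, if $\Pr[\chi(s)=0\mid\lambda\text{ reached}]\ge1/2$, take $\nu'$.
- If both fail, then given that $\lambda$ is reached, $\chi(s)=1$ and $\chi(t)=0$ with probability at least $1/4$. Take $\lambda$.

Thus (5) holds in all cases.

Next fix $p$ and a move $\lambda$. We claim that the witnesses for $p$ anchored at $\lambda$ have total $y$-value at most $x_\lambda$. If $\lambda$ colours an end of $p$, all these witnesses contain $\lambda$, and (3) applies. The only other kind of anchor sends $s$ and $t$ to different tasks. In that case each of these witnesses contains a move $\nu$ below $\lambda$ that colours $s$. Every plan through $\lambda$ has exactly one such move, so their values $x_\nu$ sum to $x_\lambda$. Again (3) gives the claim.

Define

$$W=\frac1{q_i}\sum_{g\in\mathcal W_i}\frac{y_g}{x_{A(g)}}\,\mathbf 1[A(g)\text{ is reached}],$$

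and let $W'$ be the same sum restricted to witnesses whose demand is split. By (5), $E[W']\ge Y_i/4$.

A plan contains at most three anchors for a given demand: the moves that colour its ends, and the move that sends its ends to different tasks. So the claim gives $W'\le3\,\mathrm{split}_i(\chi)/q_i$. Writing $Z=E[W\mid\Pi]$ and $Z'=E[W'\mid\Pi]$, we have

$$0\le Z'\le Z,\qquad Z'\le3M_i,\qquad E[Z']\ge Y_i/4.$$

We now bound $E[Z^2]$. Let $\mu(g)$ be the lowest ancestor of $A(g)$ in the top part of $\mathcal T$. Then

$$Z=\frac1{q_i}\sum_{g\in\mathcal W_i}\frac{y_g}{x_{\mu(g)}}\,\mathbf 1[\mu(g)\in\Pi].$$

Two nodes $\mu,\mu'$ with lowest common ancestor $\lambda$ are both reached with probability either $0$ or $x_\mu x_{\mu'}/x_\lambda$. Also, if $\lambda$ is an ancestor of $\mu(g')$ for $g'\in\mathcal W_i$, then $g'\in\mathcal W_i(\lambda)$. Each $\mu(g)$ has at most $K$ ancestors, so (4) gives

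$$E[Z^2]\le\frac1{q_i^2}\sum_{g\in\mathcal W_i}y_g\sum_{\lambda\text{ ancestor of }\mu(g)}\frac1{x_\lambda}\sum_{g'\in\mathcal W_i(\lambda)}y_{g'}\le KY_i.$$

For $z\ge0$ we have $\min(z,2K)\ge z-z^2/(8K)$. Hence

$$E[\min(Z',2K)]\ge Y_i/4-Y_i/8=Y_i/8.$$

Finally, $Z'\le 3M_i$ and $2K\ge3$ imply $\min(1,M_i)\ge\min(Z',2K)/(2K)$. $\square$

**Lemma 7.** *The output of Algorithm 1 always has $c(F)\le3B$. Moreover, for every $i$,*

$$E[\min(1,\mathrm{sep}_i(F)/q_i)\mid\Pi]\ge\tfrac14\min(1,M_i).$$

*Proof.* The sets $U_j$ are disjoint. Every vertex outside their union is coloured by $\Pi$, and so is every neighbour of $U_j$ outside $U_j$. Thus $\delta(\chi^{j,l})$ agrees with $\delta(\chi^l)$ on edges with an end in $U_j$, and with $\delta(\chi^1)$ on all other edges. By (P1), $\delta(\chi^1)$ costs at most $B$, and adding $\delta(\chi^{j,l})$ to it costs at most $b_j$.

The basic solution $\rho$ has at most $f+r$ positive entries, and at least one for each $j$. By (P2) and condition 2,

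$$c(F)\le B+\sum_jb_j+r\cdot\frac Br\le3B.$$

The set $F$ separates the demands split by $\chi^1$. For each $j$, it also separates at least $\sum_l\rho_{j,l}a_i(j,l)$ demands of $Q_i$ that have an end in $U_j$ and are not split by $\chi^1$. A demand is counted in this way for at most two values of $j$. So

$$\mathrm{sep}_i(F)\ge\mathrm{split}_i(\chi^1)+\frac1{2\ell}\sum_{j,l}a_i(j,l).$$

If a demand is split by $\chi^l$ but not by $\chi^1$, the two colourings differ at exactly one of its ends. That end lies in some $U_j$, and then $\chi^{j,l}$ splits the demand. Hence $\mathrm{split}_i(\chi^l)\le\mathrm{split}_i(\chi^1)+\sum_ja_i(j,l)$. Combining the two inequalities,

$$\frac{\mathrm{sep}_i(F)}{q_i}\ge\frac12\sum_{l=1}^{\ell}X_l,\qquad\text{where }X_l=\frac{\mathrm{split}_i(\chi^l)}{\ell q_i}\in[0,1].$$

Given $\Pi$, the $X_l$ are independent and their means sum to $M_i$. Therefore

$$E\Big[\min\Big(1,\sum_lX_l\Big)\,\Big|\,\Pi\Big]\ge E\Big[1-\prod_l(1-X_l)\,\Big|\,\Pi\Big]\ge1-e^{-M_i}\ge\tfrac12\min(1,M_i).$$

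The lemma follows. $\square$

**Theorem 2.** *On graphs of fixed treewidth there is a randomized $(O(\log r),6)$-oracle that runs in time $L^{O(\log L)}$ and fails with exponentially small probability.*

*Proof.* Lemmas 5, 6 and 7 give $E[\mathrm{val}(F)]\ge V^\star/(128K)$. Since $\mathrm{val}(F)\le r$, one run has value at least $V^\star/(256K)$ with probability at least $V^\star/(256Kr)$. If $V^\star>0$, then $V^\star\ge1/|P|$. So it suffices to keep the best of polynomially many runs. The cost bound follows from Lemma 7 after undoing the scaling. $\square$

**Meeting the Quotas Exactly**

We return to the original costs. Say that $G$ has *rounding factor* $\beta$ if, given edge lengths $\xi\ge0$, we can find in polynomial time an edge set of cost at most $\beta\sum_ec(e)\xi_e$ that separates all demands whose ends are at distance at least 1. It is known that $\beta=O(\log n)$ for all graphs [9], and $\beta=O(1)$ for graphs of fixed treewidth [7].

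Calling the oracle greedily would take a number of rounds that depends on the quotas. To avoid this, we use a fractional solution only to identify the heavy demands. As in [2], we generate a constraint only when the rounding needs it.

**Lemma 8.** *Given rounding factor $\beta$ and an $(\alpha,\gamma)$-oracle with $\alpha$ polynomially bounded, `Partition-MC` has an $O(\beta+\alpha\gamma\log r)$-approximation that uses polynomial time and polynomially many oracle calls.*

*Proof.* Let $F^\star$ be an optimal solution. By trying powers of two, assume $c(F^\star)\le B<2c(F^\star)$. Let $\mathcal K$ be the cube of vectors $\xi\in\mathbb R^E$ with

$$\mathbf 1[e\in F^\star]\le\xi_e\le\mathbf 1[e\in F^\star]+1/c(E)\quad\text{for all }e.$$

We give a procedure that takes a vector $\xi$ and returns either a solution of the required cost, or an inequality that holds on $\mathcal K$ and fails at $\xi$.

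The inequalities $\xi\ge0$ and $\sum_ec(e)\xi_e\le2B$ hold on $\mathcal K$, so assume that $\xi$ satisfies them. Call a demand *heavy* if its ends are at distance at least $1/2$ under $\xi$, and *light* otherwise. For each light demand $p$, fix a path $R_p$ between its ends of length less than $1/2$.

Round $2\xi$ to a set $F$ of cost at most $4\beta B$ that separates all heavy demands. Let $q_i$ be $k_i$ minus the number of heavy demands in $P_i$. These numbers stay fixed while we enlarge $F$.

At any stage, let $A_i$ be the set of light demands of $P_i$ separated by $F$, and let $Q_i$ be the set of its other light demands. Put $I=\{i:|A_i|<q_i\}$. If $I$ is empty, then $F$ is feasible and we return it. Otherwise, call the oracle on $(Q_i,q_i)_{i\in I}$ with budget $B$, obtaining $F'$.

*Case 1: $\mathrm{val}(F')\ge|I|/(2\alpha)$.* Add $F'$ to $F$ and repeat. To count the repetitions, consider

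$$\Phi=\sum_{i\in I}\big(2-|A_i|/q_i\big).$$

Each term lies in $(1,2]$. If $i$ stays in $I$, its term drops by at least $\mathrm{sep}_i(F')/q_i$. If $i$ leaves $I$, its term drops by more than 1. So $\Phi$ drops by at least $\mathrm{val}(F')\ge\Phi/(4\alpha)$. Initially $\Phi\le2r$, and $\Phi>1$ while $I$ is nonempty. Hence this case occurs $O(\alpha\log r)$ times, at cost at most $\gamma B$ each time.

*Case 2: $\mathrm{val}(F')<|I|/(2\alpha)$.* Return the inequality

$$\sum_{i\in I}\frac1{q_i}\sum_{p\in A_i}\sum_{e\in R_p}\xi_e\ge\frac{|I|}2.\tag{6}$$

It fails at the given $\xi$, because each path has length less than $1/2$ and $|A_i|<q_i$.

To see that it holds on $\mathcal K$, note that $F^\star$ separates at least $q_i$ light demands of $P_i$. So it separates at least $q_i-\min(q_i,\mathrm{sep}_i(F^\star))$ demands of $A_i$, and it contains an edge of $R_p$ for each such demand $p$. At the indicator vector of $F^\star$, the left side of (6) is therefore at least $|I|-\mathrm{val}(F^\star)$. The oracle guarantee gives $\mathrm{val}(F^\star)<|I|/2$. The coefficients of (6) are nonnegative, so (6) holds on all of $\mathcal K$.

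Run the ellipsoid method with this procedure, starting from a ball that contains $[0,2]^E$. The returned inequalities have polynomial bit length, and $\mathcal K$ has volume $c(E)^{-|E|}$. So the procedure must return a solution within polynomially many iterations. We impose this iteration limit for every guess of $B$, and keep the cheapest solution found. $\square$

Theorem 2 and Lemma 8, with a union bound over the oracle calls, give the following.

**Theorem 3.** *On graphs of any fixed treewidth, `Partition-MC` has a randomized algorithm that runs in time $L^{O(\log L)}$ and, with high probability, returns a feasible solution of cost $O(\log^2r)$ times the optimum.*

### 3.1 Extensions

**General graphs:** We use Räcke's theorem [25] in the following form. In polynomial time one can compute an explicit probability distribution over trees $T$ with leaf set $V$, together with the following data.

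- Each tree node is mapped to a vertex of $G$, and each leaf is mapped to itself.
- Each tree edge $f$ is mapped to a path $R_f$ in $G$ between the images of its ends.

Let $E_f$ be the set of edges of $G$ joining leaves on different sides of $f$, and give $f$ the cost $c(E_f)$. For some $\gamma=O(\log n)$, every $e\in E$ satisfies

$$E_T\Big[\sum_{f:\,e\in R_f}c(E_f)\Big]\le\gamma\,c(e).$$

**Theorem 4.** *`Partition-MC` has a polynomial time $O(\log n\log r)$-approximation on all graphs.*

*Proof.* By Lemma 8, it suffices to give a $(2,\gamma)$-oracle. Let $F$ attain $V^\star$, and let $J_T$ be the set of edges $f$ of $T$ whose path $R_f$ meets $F$. A tree path between two leaves maps to a walk between the same vertices of $G$. So $J_T$ separates in $T$ every demand that $F$ separates in $G$. By averaging, $J_T$ costs at most $\gamma B$ for some $T$.

On a tree, $\mathrm{val}$ is a sum of truncated coverage functions of the deleted edges, and so it is monotone and submodular. Such a function can be maximized under one budget constraint to within a factor $1-1/e>1/2$ in polynomial time [28]. Do this on every tree with budget $\gamma B$, and let $J$ be the best result. The set $\bigcup_{f\in J}E_f$ costs at most $\gamma B$, and it separates in $G$ every demand that $J$ separates in its tree. Its value is therefore at least $V^\star/2$. $\square$

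**The hard instances need not repeat a pair:** In Section 2, the same vertex pair can occur in several groups. To avoid this, let $m'$ be the number of edges of the instance. Replace each demand $(s,t)$ by $(s',t)$, where $s'$ is a new vertex joined to $s$ by $m'+1$ internally disjoint paths with two unit-cost edges each. No solution of cost at most $m'$ disconnects $s'$ from $s$, so the optimum is unchanged. The treewidth remains at most two, and the size grows polynomially. Thus Theorem 1 holds even when all demands are distinct pairs.

## 4 Conclusion

With $r$ quotas, the approximability of multicut on trees is $\Theta(\log r)$, as it is for vertex cover. For every fixed treewidth of at least two, the best ratio in randomized quasi-polynomial time lies between $\log^{2-\varepsilon}r$ and $O(\log^2r)$, assuming that NP has no randomized quasi-polynomial time algorithms. Under the same assumption, 2 is also the best exponent of $\log L$ on general graphs, and it is attained in polynomial time.

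Three questions remain.

1. Can Theorem 3 be made to run in polynomial time?
2. Is a ratio polylogarithmic in $r$ alone possible on planar graphs?
3. How much of the factor $(\log\log L)^3$ between Theorem 1(b) and Theorem 4 can be removed?
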